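# A One-Identity Proof of the Error Asymmetry in Causal and Anticausal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blöbaum, Washio and Shimizu showed that, for small additive noise and suitable scaling, a mechanism predicts the effect at least as accurately as its inverse predicts the cause, provided that its slope is uncorrelated with the density of the cause. Their proof and its later refinement combine a Taylor expansion with two applications of the Cauchy–Schwarz inequality. We obtain the theorem by taking the expectation of one algebraic identity. The identity splits the error gap into two nonnegative terms, from which the inequality, its equality case and its strict case can all be read off. One application of Fatou's lemma passes from first-order to exact errors, with no additional smoothness or boundedness assumption. An example shows that the restriction to small noise cannot be removed.

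## 1 Introduction

The accuracy of a prediction depends on its direction. Consider an instrument whose reading is a known function of some quantity, plus noise. If we predict the reading from the quantity, the error is the noise. If we recover the quantity from the reading, the noise is divided by the local slope of the function. Flat regions amplify it and steep regions damp it.

The error asymmetry theorem of Blöbaum, Washio and Shimizu [1, Theorem 1] says that amplification prevails when cause and mechanism are independent and the mechanism does not enlarge the range of the cause. The proofs in [1] and in the follow-up [2] pass from the squared reciprocal slope to the reciprocal slope, and from there to the slope. We show that these two estimates can be replaced by one identity, under the same assumptions as in [1].

## 2 Background and Problem Setting

We first fix the notation and look at the idea in a small example.

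### 2.1 Causal structure and notation

The cause $C$ takes values in $[0,1]$ and has a strictly positive density $p$ there. The effect is $E$. The noise $N$ is independent of $C$, with mean zero and variance $0<\sigma^2<\infty$. (Without noise, both prediction errors vanish.)

The *oracle function* $\phi$ is a strictly increasing diffeomorphism, that is, a differentiable function with a differentiable inverse. Hence $\phi'>0$. Its domain is an interval containing $[0,1]$ and, as in [1], its inverse is defined at all values of $E$. We write

$$S=\phi'(C),\qquad L=\phi(1)-\phi(0)$$

for the slope at the cause and the length of $\phi([0,1])$. A *linear* function may have a constant term.

### 2.2 Problem setting

Causal regression predicts $E$ by $\phi(C)$, and anticausal regression predicts $C$ by $\phi^{-1}(E)$. The loss is the squared error.

**Example (Two slopes):** Suppose that an instrument operates at slope $1/2$ half of the time and at slope $3/2$ otherwise, so that its mean slope is $1$.

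**Error analysis:** Inversion multiplies a small squared error by $4$ in the first case and by $4/9$ in the second, hence by $20/9$ on average. The two slopes deviate equally from $1$, so their linear contributions cancel. The excess comes entirely from the curvature of $s\mapsto 1/s^2$. The proof below separates these two contributions in general.

### 2.3 Assumptions

**Additive noise model.** The effect is generated as in [3] by

$$E=\phi(C)+N. \tag{1}$$

**Independence of mechanism and cause.** As in [1,4], the functions $\phi'$ and $p$ are uncorrelated on $[0,1]$. This is the condition $\int_0^1\phi'(c)p(c)\,dc=\phi(1)-\phi(0)$, or in our notation

$$\mathbb E[S]=L. \tag{2}$$

## 3 Analysis of Regression Problems

### 3.1 Expected prediction errors

To describe small noise, put $E_\alpha=\phi(C)+\alpha N$ for $0<\alpha\le1$. This value lies between $\phi(C)$ and $E$, so $\phi^{-1}(E_\alpha)$ is defined. The causal residual is $\alpha N$. By the definition of the derivative of $\phi^{-1}$, the anticausal residual $R_\alpha=\phi^{-1}(E_\alpha)-C$ satisfies

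$$\frac{R_\alpha}{\alpha}\longrightarrow\frac NS\qquad\text{pointwise as }\alpha\to0. \tag{3}$$

Since $N$ and $S$ are independent, the expected errors to first order in the noise are

$$\mathcal E_{E|C}:=\mathbb E[N^2]=\sigma^2,\qquad \mathcal E_{C|E}:=\mathbb E\left[\frac{N^2}{S^2}\right]=\sigma^2\,\mathbb E\left[\frac1{S^2}\right], \tag{4}$$

where the second may be infinite. These are the two quantities compared by the theorem of [1]; see Eqs. (6)–(8) there, where the Taylor remainder is discarded. We treat both these and the exact errors.

### 3.2 The error gap of the oracle function

For every $s>0$,

$$\frac1{s^2}=1+2(1-s)+(1+2s)\Bigl(1-\frac1s\Bigr)^2, \tag{5}$$

because the last term expands to $1/s^2+2s-3$. Put $s=S$ and take expectations. By (2) and (4),

$$\boxed{\;\frac{\mathcal E_{C|E}}{\mathcal E_{E|C}}=1+2(1-L)+\mathbb E\left[(1+2S)\Bigl(1-\frac1S\Bigr)^2\right].\;} \tag{6}$$

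This gives the theorem. Part (a) is Theorem 1 of [1], and part (b) justifies the small-noise approximation made there.

**Theorem 1 (Error asymmetry).** *In the setting of Section 2.1, let (1) and (2) hold and let $L\le1$.*

*(a) We have $\mathcal E_{E|C}\le\mathcal E_{C|E}$, with equality if and only if $L=1$ and $\phi$ is linear on $[0,1]$. In particular, $\mathcal E_{E|C}<\mathcal E_{C|E}$ if $L<1$.*

*(b) The exact errors satisfy*

$$\liminf_{\alpha\to0}\frac{\mathbb E[(C-\phi^{-1}(E_\alpha))^2]}{\mathbb E[(E_\alpha-\phi(C))^2]}\;\ge\;\frac{\mathcal E_{C|E}}{\mathcal E_{E|C}}. \tag{7}$$

*Hence, outside the equality case of (a), the exact causal error is strictly smaller than the exact anticausal error for all sufficiently small $\alpha>0$.*

**Proof.** (a) The last two terms of (6) are nonnegative. The first of them vanishes exactly when $L=1$. The second vanishes exactly when $S=1$ almost surely. As $p>0$, this means $\phi'=1$ almost everywhere on $[0,1]$, that is, $\phi(c)=\phi(0)+c$ on $[0,1]$.¹

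(b) The quotient on the left of (7) is $\mathbb E[(R_\alpha/\alpha)^2]/\sigma^2$, so (7) follows from (3) and Fatou's lemma. ∎

¹ *Continuity of $\phi'$ is not needed here. An everywhere differentiable function with integrable derivative is the integral of its derivative [5, Theorem 7.21].*

The corollary of [1] on normalized data follows as well.

**Corollary 1 (Normalized data).** *In the setting of Section 2.1, let (1) and (2) hold and let $E$ take values in $[0,1]$. Then $\mathcal E_{E|C}<\mathcal E_{C|E}$.*

**Proof.** Since $N$ is centered and not constant, there is an $\varepsilon>0$ for which both $N\ge\varepsilon$ and $N\le-\varepsilon$ have positive probability. Independently of $N$, the cause falls in any neighborhood of $0$ or of $1$ with positive probability. Continuity of $\phi$ therefore forces $\phi(1)+\varepsilon\le1$ and $\phi(0)-\varepsilon\ge0$. Thus $L<1$, and Theorem 1(a) applies. ∎

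## 4 Evaluation at a Fixed Noise Level

One might hope that Theorem 1(a) also holds for the exact errors at every noise level. This is false, as two examples show. They work for any density $p$ and any noise as in Section 2.1, including Gaussian noise.

**The case $L=1$.** Define an increasing diffeomorphism of $\mathbb R$ by

$$\phi(c)=c+d(c)^3,\qquad d(c)=\begin{cases}c,&c<0,\\0,&0\le c\le1,\\c-1,&c>1.\end{cases}$$

Here $S=L=1$, so (2) holds, and $R_\alpha$ is defined for all $\alpha>0$. The equation $\phi(C+R_\alpha)=C+\alpha N$ reads

$$\alpha N=R_\alpha+d(C+R_\alpha)^3.$$

The last term is nonzero exactly when $E_\alpha\notin[0,1]$, and then it has the sign of $R_\alpha$. So $|R_\alpha|\le\alpha|N|$, with strict inequality on an event of positive probability. Therefore

$$\mathbb E[R_\alpha^2]<\alpha^2\sigma^2\qquad\text{for every }\alpha>0.$$

In the equality case of (a), the exact comparison can thus be reversed at all noise levels by the behavior of $\phi$ outside $[0,1]$.

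**The case $L<1$.** Keep the noise $N$ fixed and use the mechanism $\lambda\phi$ with $1/2\le\lambda<1$. Then $S=L=\lambda$, so (2) again holds. The new anticausal residual is $\phi^{-1}(C+N/\lambda)-C$. This is the variable $R_{1/\lambda}$ of the first example, and its absolute value is at most $2|N|$. By dominated convergence, its second moment tends to $\mathbb E[R_1^2]<\sigma^2$ as $\lambda\to1$. For $\lambda$ close to $1$, the exact anticausal error is therefore smaller than the causal error $\sigma^2$. The noise threshold in (b) must consequently depend on the mechanism.

## 5 Related Work

The theorem and the first-order formula (4) are due to [1], which takes condition (2) from Janzing and Schölkopf [4]. The argument in [1] establishes

$$\mathbb E[S^{-2}]\ge\mathbb E[S^{-1}]^2\qquad\text{and}\qquad\mathbb E[S^{-1}]\,\mathbb E[S]\ge1$$

by two applications of the Cauchy–Schwarz inequality and then combines them.

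The closest later work is by Blöbaum, Janzing, Washio, Shimizu and Schölkopf [2], who keep both Cauchy–Schwarz steps and add a limit lemma. That lemma uses a second-order Taylor formula and bounded convergence. It assumes two derivatives, a bounded inverse slope, compactly supported noise and a bounded joint density. It also covers more than [1], namely the least-squares predictor $\mathbb E[C\mid E]$ and noise that depends on the cause. Our use of Fatou's lemma concerns the predictor $\phi^{-1}$ of [1] and does not replace that lemma for the least-squares predictor. Related criteria for inferring the causal direction are studied in [6,7].

The tools used here are classical. Identity (5) is the tangent-line bound for $1/s^2$ at $s=1$ with its remainder written out. That bound is the usual device for proving Jensen's inequality, and it is also the arithmetic–geometric mean inequality for $s,s,s^{-2}$ [8]. Jensen's inequality for the logarithm of the slope is a standard step in information-geometric causal inference [9]. Bounding a limit of second moments from below by the second moment of the limit is familiar from asymptotic statistics [10, Chapter 6]. We claim only the application of these tools to the error asymmetry, which we have not seen elsewhere.

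## 6 Contributions

**One identity for all cases:** Formula (6) replaces both Cauchy–Schwarz estimates and the intermediate moment $\mathbb E[S^{-1}]$. It uses only linearity of expectation. Since it gives the gap exactly, the equality and strict cases need no separate estimates.

**No remainder estimate:** The theorem asks only for a lower bound on the anticausal error. Pointwise convergence in (3) is enough for this, so one derivative and a finite noise variance suffice.

**Other scalings:** Putting $s=S/L$ in (5) and taking expectations gives $\mathcal E_{C|E}\ge\sigma^2/L^2$ for every $L>0$. This is the quantitative bound in Eq. (8) of [1].

**Dependent noise:** The postulate and normalization of [2] read $\mathbb E[N^2S]=\mathbb E[N^2]=1$. Putting $s=S$ in (5), multiplying by $N^2$ and taking expectations gives $\mathbb E[N^2/S^2]\ge1$. The same identity thus replaces Eqs. (20) and (21) of [2].

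## 7 Conclusion

The independence assumption fixes the mean slope, and with it the expectation of the linear part of $1/S^2$. What remains is a square with a positive weight. This observation proves the error asymmetry theorem together with its equality and strict cases. Outside the equality case, the asymmetry holds for the exact errors once the noise is small enough, and this restriction on the noise is necessary.

## References

1. P. Blöbaum, T. Washio, S. Shimizu. Error asymmetry in causal and anticausal regression. *Behaviormetrika*, 2017, doi:10.1007/s41237-017-0022-z. Equation numbers refer to arXiv:1610.03263.
2. P. Blöbaum, D. Janzing, T. Washio, S. Shimizu, B. Schölkopf. Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science* 5:e169, 2019. Equation numbers refer to arXiv:1802.06698. Short version in *AISTATS*, PMLR 84:900–909, 2018.
3. P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21, 2009.
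4. D. Janzing, B. Schölkopf. Semi-supervised interpolation in an anticausal learning scenario. *Journal of Machine Learning Research* 16:1923–1948, 2015.
5. W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.
6. A. Marx, J. Vreeken. Identifiability of cause and effect using regularized regression. *KDD*, 852–861, 2019.
7. P. Daniušis. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892, 2026.
8. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
9. D. Janzing, B. Steudel, N. Shajarisales, B. Schölkopf. Justifying information-geometric causal inference. arXiv:1402.2499, 2014.
10. E. L. Lehmann, G. Casella. *Theory of Point Estimation*, 2nd edition. Springer, 1998.
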